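# A sharp linear bound for Newton's method on double-obstacle problems with H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped Newton method for the double-obstacle problem $\max(\min(Ax-b,\gamma(x-g)),\gamma(x-h))=0$ in $\mathbb R^N$, with $g<h$. If $A$ is an H-matrix with positive diagonal, for instance a nonsingular M-matrix, and $\gamma\ge\max_iA_{ii}$, we prove that the method reaches the exact solution from any starting point after at most $2N+1$ linear systems. Convergence in this range of $\gamma$ was observed numerically by Bokanowski, Maroso, and Zidani, whose convergence proof covers a nested algorithm with a bound of order $N^2$. We show that $2N+1$ is attained, that the threshold on $\gamma$ cannot be lowered by any constant factor, and that the nested algorithm can need $N^2/9$ linear systems. The upper bound follows from a dichotomy for equations $x=\varphi(T(x))$, where $T$ is a contraction in a weighted maximum norm and $\varphi$ acts componentwise, is piecewise affine with slopes in $[0,1]$, and has $\kappa$ kinks in all. Either policy iteration cycles on a scalar equation built from one component of $\varphi$, or it is exact after $\kappa+1$ policy evaluations for every such $T$. Applications are given to Dynkin games, two-mode switching, and piecewise linear systems.

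**Key words.** double-obstacle problem, semismooth Newton method, primal-dual active set algorithm, policy iteration, H-matrix, max-min problem

**AMS subject classifications.** 49M15, 65K15, 90C33, 91A15

## 1. Introduction

Our purpose is to determine when, and in how many steps, Newton's method solves the problem

$$
\text{find } x\in\mathbb R^N,\qquad \max\big(\min(Ax-b,\ \gamma(x-g)),\ \gamma(x-h)\big)=0. \tag{1.1}
$$

Here $A$ is an $N\times N$ matrix, $b$, $g$, $h$ are vectors with $g<h$, and the parameter $\gamma>0$ does not affect the solution. Such systems arise from bilateral variational inequalities, box-constrained quadratic programs, and stopping games. A Newton step selects in every row the expression that realizes the max-min, and then solves the resulting linear system. This is the primal-dual active set algorithm. It is also policy iteration in which both players update at the same time.

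With one obstacle and an M-matrix the situation is well understood. The equation is concave, the iterates are monotone, and at most $N+1$ linear systems are needed [4, Theorem 4.1]; see also [6, 8, 11]. Linear growth of the iteration count is already seen for the one-dimensional Laplacian [18].

With two obstacles the equation is neither convex nor concave, and this argument is lost. Bokanowski, Maroso, and Zidani [4, section 5] noted that Newton's method can cycle on (1.1). They introduced a nested policy iteration, for which they proved a bound of $N^2$ linear systems. In their tests on a discrete Laplacian they also found that Newton's method converged whenever $\gamma>\max_iA_{ii}$. To our knowledge this observation has not been proved.

Other treatments of two-sided problems modify or nest the iteration [5, 15], or use merit functions under diagonal dominance conditions on the operator [13]. For general zero-sum games, simultaneous policy iteration [19] may cycle [1, 22]. The polynomial solvability of (1.1) is not in question, since parametric pivoting methods that follow a specially chosen path are known to need $O(N)$ pivots on related classes of problems [16, 17]. The question concerns Newton's method itself, from an arbitrary start.

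In sections 2 and 3 we consider the more general equation

$$
\text{find } x\in\mathbb R^N,\qquad x_i=\varphi_i(T_i(x)),\quad i=1,\dots,N, \tag{1.2}
$$

where $T$ is a contraction in a weighted maximum norm and each $\varphi_i$ is nondecreasing and 1-Lipschitz. This covers the max-min problems $x_i=\max_b\min_a(p_i^{a,b}T_i(x)+c_i^{a,b})$ with finite control sets and $p_i^{a,b}\in[0,1]$, in which the players control the payoff and the probability of continuing. Suppose that the $\varphi_i$ are piecewise affine, with $\kappa$ kinks in all. We identify an inequality on their slopes under which policy iteration is exact after $\kappa+1$ evaluations, whatever $T$ is. If the inequality fails, the algorithm cycles on a scalar problem.

The proof is elementary and uses neither monotonicity nor a merit function. It compares all future iterates with one another, and shows that every step excludes one affine piece for good. The closest arguments we know are those of Griewank, Bernt, Radons, and Streubel [9] and of Radons and Rump [20]. They fix one sign per step in the absolute value equation $x-S|x|=b$, under conditions such as $\|S\|_\infty<1/2$. For a single equation, the role of cycles of period two was studied by Kahan [14], and Thorlund-Petersen [21] characterized the increasing functions for which Newton's method converges globally.

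In section 4 we return to (1.1). We prove that $2N+1$ linear systems suffice when $A$ is an H-matrix with positive diagonal and $\gamma\ge\max_iA_{ii}$. This settles the observation of [4] for every matrix allowed there. We obtain the same bound for Dynkin games, for Howard's algorithm on two-mode switching problems, and, for H-matrices with positive diagonal, for the regularized method of Ito and Kunisch [12].

In section 5 we show that the number of steps, the range of $\gamma$, and the assumption on $A$ are sharp, in senses made precise there. We also show that the quadratic bound for the nested algorithm has the right order.

## 2. Notations and preliminaries

Let $\mathbb I=\{1,\dots,N\}$. Inequalities, absolute values, minima, and maxima of vectors and matrices are taken entrywise, and $\rho$ denotes the spectral radius. For a vector $w>0$ we set $\|x\|_w=\max_i|x_i|/w_i$. Diameters refer to this norm. The length of an interval $J$ is $|J|$.

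The comparison matrix $\langle A\rangle$ has diagonal entries $|A_{ii}|$ and off-diagonal entries $-|A_{ij}|$. We call $A$ an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle w>0$ for some $w>0$. The nonsingular M-matrices are the $H_+$-matrices whose off-diagonal entries are nonpositive [3]. We also recall from [3] that

$$
\rho(|W|)<1\iff |W|w<w\ \text{ for some } w>0. \tag{2.1}
$$

In that case $W$ is a contraction for $\|\cdot\|_w$.

Throughout, each $\varphi_i:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz and has one-sided derivatives everywhere. A *tangent* of $\varphi_i$ at $s$ is an affine function $\ell$ with $\ell(s)=\varphi_i(s)$ whose slope is the left or the right derivative at $s$. All slopes lie in $[0,1]$.

If $\varphi_i$ is piecewise affine, its finitely many kinks cut $\mathbb R$ into closed intervals, called *pieces*. The tangents at $s$ are then the affine functions that agree with $\varphi_i$ on a piece containing $s$.

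We use two assumptions.

**(H1)** There are $w>0$ and $\lambda\in(0,1)$ such that $\|T(x)-T(x')\|_w\le\lambda\|x-x'\|_w$ for all $x,x'$.

**(H2)** For every $i$, all $s<t$, and all tangents $\ell$ at $s$ and $\ell'$ at $t$ of $\varphi_i$,

$$
\ell(t)-\ell'(s)\le t-s. \tag{2.2}
$$

If $p$ and $p'$ are the slopes of $\ell$ and $\ell'$, then (2.2) reads

$$
p+p'\le 1+\frac{\varphi_i(t)-\varphi_i(s)}{t-s}. \tag{2.3}
$$

*Example 1.* Suppose that $\varphi_i$ is convex on $(-\infty,z]$ and concave on $[z,\infty)$, for some $z\in[-\infty,\infty]$. Almost everywhere in $(s,t)$, the derivative is at least $p$ to the left of $z$ and at least $p'$ to the right of $z$. The difference quotient in (2.3) is therefore at least $\min(p,p')$. Since $\max(p,p')\le1$, (H2) holds. In particular it holds for

$$
\varphi_i(s)=\min(\max(s,g_i),h_i),\qquad -\infty\le g_i<h_i\le+\infty. \tag{2.4}
$$

*Example 2.* Piecewise linear finite elements and an implicit step $\delta t$ for the one-dimensional heat equation, on a mesh of size $\Delta s$, give

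$$
A=\tfrac{\Delta s}{6}\operatorname{tridiag}(1,4,1)+\tfrac{\delta t}{\Delta s}\operatorname{tridiag}(-1,2,-1).
$$

This matrix is strictly diagonally dominant, hence an $H_+$-matrix, for all $\delta t>0$. It is not an M-matrix when $\delta t<\Delta s^2/6$ and $N\ge2$.

A *policy* is a list $\pi=(\ell_1,\dots,\ell_N)$, where $\ell_i$ is a tangent of $\varphi_i$ at some point. It is *tangent at* $y\in\mathbb R^N$ if each $\ell_i$ is a tangent at $y_i$.

**Algorithm Ne-1.** Initialize $y^0\in\mathbb R^N$, for instance $y^0=T(x^0)$. Iterate for $k\ge1$:

(i) Choose a policy $\pi^k=(\ell_i^k)$ tangent at $y^{k-1}$.

(ii) Find $x^k$ such that $x_i^k=\ell_i^k(T_i(x^k))$ for all $i$, and set $y^k=T(x^k)$.

Ties in step (i) may be broken arbitrarily, and any policy can serve as $\pi^1$. When $T$ is affine, step (ii) is one linear system, and the algorithm is the semismooth Newton method for (1.2).

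Under (H1), the contraction principle shows that step (ii) is well defined and that (1.2) has a unique solution $x^*$. We write $y^*=T(x^*)$. If $x^k=x^*$, then all later iterates equal $x^*$. In practice one stops there, but in the proofs we let the algorithm run forever.

## 3. Finite convergence

Assumption (H2) is used only through the following lemma.

**Lemma 3.1.** *Assume (H2). Let $J$ be a compact interval, and let $\ell,\ell'$ be tangents of $\varphi_i$ at points of $J$. Then*

$$
|\ell(r)-\ell'(r')|\le|J|\qquad\text{for all } r,r'\in J.
$$

*Proof.* Write $J=[u,v]$, and let $s$ and $t$ be the points of tangency of $\ell$ and $\ell'$. Tangents are nondecreasing, so by symmetry it is enough to prove $\ell(v)-\ell'(u)\le v-u$. We use that all slopes are at most 1.

If $s\ge t$, then

$$
\ell(v)-\ell'(u)\le (v-s)+\varphi_i(s)-\varphi_i(t)+(t-u)\le v-u.
$$

If $s<t$, then (2.2) gives

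$$
\ell(v)-\ell'(u)\le (v-t)+\ell(t)-\ell'(s)+(s-u)\le v-u.\qquad\square
$$

**Theorem 3.2.** *Assume (H1)–(H2), and let $R=\|y^0-y^*\|_w/(1-\lambda)$. The iterates of Algorithm Ne-1 satisfy*

$$
\|y^k-y^*\|_w\le R\quad(k\ge0),\qquad \|x^k-x^*\|_w\le\lambda^{k-1}R\quad(k\ge1).
$$

*Proof.* Fix $n\ge1$, and set

$$
Y_k=\{y^*,y^k,\dots,y^n\}\quad(0\le k\le n),\qquad X_k=\{x^*,x^k,\dots,x^n\}\quad(1\le k\le n).
$$

Let $J$ be the smallest interval containing the $i$th components of the vectors of $Y_{k-1}$. The $i$th component of every vector of $X_k$ is the value, at a point of $J$, of a tangent at a point of $J$. Lemma 3.1 and (H1) therefore give

$$
\operatorname{diam}X_k\le\operatorname{diam}Y_{k-1},\qquad \operatorname{diam}Y_k\le\lambda\operatorname{diam}X_k .
$$

Since $y^*\in Y_1$, it follows that

$$
\operatorname{diam}Y_0\le\|y^0-y^*\|_w+\operatorname{diam}Y_1\le\|y^0-y^*\|_w+\lambda\operatorname{diam}Y_0.
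$$

Thus $\operatorname{diam}Y_0\le R$ and $\operatorname{diam}X_n\le\lambda^{n-1}R$. As $n$ is arbitrary, both claims follow. $\square$

We now come to the main result. Its bound does not involve $\lambda$, $w$, or the size of the data.

**Theorem 3.3.** *Assume (H1)–(H2), and suppose that the $\varphi_i$ are piecewise affine with $\kappa$ kinks in all. For every $y^0$ and every $k\ge\kappa+1$, we have $x^k=x^*$ and $\pi^k$ is tangent at $y^*$.*

*The same holds with $\kappa$ replaced by the number $\kappa_0\le\kappa$ of pairs $(i,s)$ such that $s$ is a kink of $\varphi_i$ and $|s-y_i^*|\le Rw_i$, with $R$ as in Theorem 3.2.*

*Proof.* There are finitely many policies, so the iterates take finitely many values. For $k\ge0$, let $J_i^k$ be the smallest interval containing $y_i^*$ and all $y_i^j$ with $j\ge k$. Define

$$
S^k=\{(i,I):\ i\in\mathbb I,\ I\text{ is a piece of }\varphi_i,\ I\cap J_i^k\ne\emptyset\}.
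$$

These sets decrease with $k$. The number of pieces that meet a compact interval is one more than the number of kinks in it. By Theorem 3.2,

$$
N\le\operatorname{Card}S^k\le N+\kappa_0 .
$$

Hence $S^k=S^{k-1}$ for some $k\in\{1,\dots,\kappa_0+1\}$. Fix this $k$.

Let $j\ge k$. The function $\ell_i^j$ agrees with $\varphi_i$ on a piece containing $y_i^{j-1}$, and $y_i^{j-1}\in J_i^{k-1}$. Because $S^k=S^{k-1}$, this piece also meets $J_i^k$. So $\ell_i^j$ is a tangent at a point of $J_i^k$. Moreover $x_i^j=\ell_i^j(y_i^j)$ with $y_i^j\in J_i^k$. Likewise, $x_i^*$ is the value at $y_i^*\in J_i^k$ of a tangent at $y_i^*$.

Set $X=\{x^*\}\cup\{x^j:j\ge k\}$. Lemma 3.1 and (H1) give

$$
\operatorname{diam}X\le\max_{i\in\mathbb I}\frac{|J_i^k|}{w_i}=\operatorname{diam}T(X)\le\lambda\operatorname{diam}X .
$$

Therefore $X=\{x^*\}$ and $J_i^k=\{y_i^*\}$ for all $i$. In particular, $\pi^j$ is tangent at $y^*$ for all $j\ge k$. $\square$

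Assumption (H2) cannot be weakened.

**Theorem 3.4.** *Let $\varphi_1,\dots,\varphi_N$ be piecewise affine, with slopes in $[0,1]$ and $\kappa$ kinks in all. The following are equivalent.*

(i) *Assumption (H2) holds.*

(ii) *For every $T$ satisfying (H1), every run of Algorithm Ne-1 has $x^{\kappa+1}=x^*$.*

(iii) *Algorithm Ne-1 has no cycle of period two on any scalar equation $x=\varphi_i(\lambda x+c)$ with $i\in\mathbb I$, $0<\lambda<1$, and $c\in\mathbb R$.*

*Proof.* Theorem 3.3 shows that (i) implies (ii). A scalar equation can be embedded in (1.2) by taking the other components of $T$ constant, so (ii) implies (iii).

Suppose that (i) fails, so that $\ell(t)-\ell'(s)>t-s>0$ for tangents $\ell$ at $s$ and $\ell'$ at $t$ of some $\varphi_i$. The inequality is strict, so we may move $s$ and $t$ into the interiors of the corresponding pieces. Put

$$
\lambda=\frac{t-s}{\ell(t)-\ell'(s)}\in(0,1),\qquad T(x)=s+\lambda\,(x-\ell'(s)).
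$$

Then $T(\ell(t))=t$ and $T(\ell'(s))=s$. Starting from $y^0=s$, we get $x^1=\ell(t)$ and $y^1=t$, and then $x^2=\ell'(s)$ and $y^2=s$. This is a cycle of period two, and no ties occur. $\square$

The proof of Theorem 3.3 tolerates outdated information. In a *run with delay* $d\ge1$, the vectors $y^{1-d},\dots,y^0$ are arbitrary, and $\ell_i^k$ is a tangent at $y_i^j$ for some $j\in\{k-d,\dots,k-1\}$ that may depend on $i$ and $k$. This includes rules that revise only some components at each step, provided each is revised at least once in any $d$ consecutive steps.

**Proposition 3.5.** *Under the assumptions of Theorem 3.3, every run with delay $d$ has $x^k=x^*$ for $k\ge d\kappa+1$.*

*Proof.* Define $J_i^k$ and $S^k$ as before, for $k\ge1-d$. The $\kappa+2$ nested sets $S^{1-d},S^1,S^{1+d},\dots,S^{1+\kappa d}$ have cardinalities between $N$ and $N+\kappa$. Hence $S^k=S^{k-d}$ for some $k$ with $1\le k\le d\kappa+1$. For $j\ge k$, the function $\ell_i^j$ is a tangent at a point of $J_i^{k-d}$, and therefore at a point of $J_i^k$. We conclude as in Theorem 3.3. $\square$

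## 4. Some applications

### 4.1. The double-obstacle problem

We allow one parameter $\gamma_i>0$ per row in (1.1), and we write $\Gamma=\operatorname{diag}(\gamma_i)$. We assume $g<h$ and allow $g_i=-\infty$ and $h_i=+\infty$. Newton's method takes the following form.

**Algorithm Ne-2.** Initialize $x^0\in\mathbb R^N$. Iterate for $k\ge1$:

(i) With $r=Ax^{k-1}-b$, set

$$
\mathcal L=\{i:\ r_i>\gamma_i(x_i^{k-1}-g_i)\},\qquad \mathcal U=\{i:\ r_i<\gamma_i(x_i^{k-1}-h_i)\}.
$$

An index for which equality holds may be added to the corresponding set. The remaining indices are called *free*.

(ii) Find $x^k$ such that $x_i^k=g_i$ on $\mathcal L$, $x_i^k=h_i$ on $\mathcal U$, and $(Ax^k-b)_i=0$ at the free indices.

**Theorem 4.1.** *Assume that*

$$
\rho\big(|I-\Gamma^{-1}A|\big)<1. \tag{4.1}
$$

*This holds whenever $A$ is an $H_+$-matrix and $\gamma_i\ge A_{ii}$ for all $i$. Then (1.1) has a unique solution $x^*$, and Algorithm Ne-2 is well defined. From any starting point, or any initial choice of $\mathcal L$ and $\mathcal U$ among the finite obstacles, it reaches $x^*$ after at most*

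$$
\kappa+1\le 2N+1
$$

*linear systems, where $\kappa$ is the number of finite entries of $g$ and $h$.*

*Proof.* Let $W=I-\Gamma^{-1}A$ and $T(x)=Wx+\Gamma^{-1}b$, and let $\varphi_i$ be given by (2.4). Dividing row $i$ of (1.1) by $\gamma_i$ gives

$$
\max\big(\min(x_i-T_i(x),\,x_i-g_i),\,x_i-h_i\big)=x_i-\varphi_i(T_i(x))=0 .
$$

The inequalities that define $\mathcal L$ and $\mathcal U$ say that $T_i(x^{k-1})<g_i$ and $T_i(x^{k-1})>h_i$, respectively. Thus Algorithm Ne-2 is Algorithm Ne-1. Assumption (H1) follows from (2.1), and (H2) from Example 1. So Theorem 3.3 applies.

If $A$ is an $H_+$-matrix and $\gamma_i\ge A_{ii}$, then $|W|=I-\Gamma^{-1}\langle A\rangle$. Any $w>0$ with $\langle A\rangle w>0$ then satisfies $|W|w<w$, which gives (4.1). $\square$

Theorem 3.2 also gives $\|x^k-x^*\|_w\le\lambda^k(1-\lambda)^{-1}\|x^0-x^*\|_w$, with $\lambda$ as in (H1).

*Remark 4.2.* In [4] it is assumed that every matrix obtained by replacing some rows of $A$ by those of the identity has a nonnegative inverse. Keeping only row $i$ of $A$ shows that $A_{ii}>0$ and $A_{ij}\le0$ for $j\ne i$. Keeping all rows gives $w=A^{-1}(1,\dots,1)^{\mathsf T}>0$ with $Aw>0$. So $A$ is an M-matrix, and Theorem 4.1 covers all the matrices considered there. It also covers Example 2.

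*Remark 4.3.* A common variant never moves an index directly from one obstacle to the other. Since there are finitely many policies, this variant coincides with Algorithm Ne-2, started from the same sets, once $\gamma$ is large enough. It therefore obeys the same bound for every $H_+$-matrix.

*Remark 4.4.* The operator need not be linear. Replace $Ax-b$ in (1.1) by an Isaacs operator $F(x)=\max_b\min_a(B^{a,b}x-c^{a,b})$, with compact control sets and continuous data. Suppose that $0<B^{a,b}_{ii}\le\gamma$ and $\langle B^{a,b}\rangle w\ge\delta w$ for fixed $w>0$ and $\delta>0$. Then $T(x)=x-F(x)/\gamma$ is a min-max of maps with Lipschitz constant at most $1-\delta/\gamma$ in $\|\cdot\|_w$, so (H1) holds. The problem is thus solved after at most $2N+1$ evaluations. Each is now a nonlinear equation without obstacles on the free set.

### 4.2. Dynkin games and optimal switching

Let $P\ge0$ be an $N\times N$ matrix with $\rho(P)<1$, for instance a discounted transition matrix. The value of the stopping game with running reward $f$ and stopping payoffs $g<h$ solves

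$$
x=\min(\max(Px+f,\,g),\,h).
$$

Take $A=I-P$ and $\Gamma=I$ in Theorem 4.1. It follows that the algorithm of Pollatschek and Avi-Itzhak [19], in which both players revise their stopping sets simultaneously, needs at most $2N+1$ evaluations on this game, for every discount factor.

Next consider the two-mode switching problem

$$
U=\max(PU+f,\ PV+f'-c),\qquad V=\max(PV+f',\ PU+f-c'), \tag{4.2}
$$

whose switching costs satisfy $c+c'>0$. It is classical that $U-V$ solves a double-obstacle problem; see, for instance, [10]. The same relation holds between the algorithms.

**Corollary 4.5.** *If $P\ge0$, $\rho(P)<1$, and $c+c'>0$, then Howard's algorithm solves (4.2) from any initial pair $(U^0,V^0)$ in at most $2N+1$ policy evaluations.*

*Proof.* Set $x=U-V$ and $y=Px+f-f'$. In row $i$ of the first equation, staying is optimal when $y_i\ge-c_i$ and switching is optimal when $y_i\le-c_i$. In the second equation, staying is optimal when $y_i\le c_i'$ and switching is optimal when $y_i\ge c'_i$.

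Since $-c_i<c_i'$, the improvement step never switches in both rows. After evaluation, the three remaining choices give $x_i=-c_i$, $x_i=(Px+f-f')_i$, and $x_i=c_i'$, respectively. The differences $U^k-V^k$ are therefore iterates of Algorithm Ne-1 for (2.4), with $g=-c$ and $h=c'$.

By Theorem 3.3, $\pi^{2N+1}$ is tangent at $y^{2N+1}=y^*$. This policy thus attains the maxima in (4.2) at its own value, so that value solves (4.2). $\square$

### 4.3. Piecewise linear systems

Let $\psi_i:\mathbb R\to\mathbb R$ be continuous, nondecreasing, and piecewise affine, with $\kappa$ kinks in all, and write $\psi(y)=(\psi_i(y_i))_i$. Newton's method for

$$
Ay+\psi(y)=b \tag{4.3}
$$

replaces each $\psi_i$ by a tangent at the current iterate.

**Theorem 4.6.** *Suppose that for every $i$, all $s<t$, and all slopes $\mu,\mu'$ of tangents of $\psi_i$ at $s$ and $t$,*

$$
\frac{\psi_i(t)-\psi_i(s)}{t-s}\le\mu+\mu'. \tag{4.4}
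$$

*Then, for every $H_+$-matrix $A$ and every $b$, Newton's method solves (4.3) from any start after at most $\kappa+1$ linear systems. If (4.4) fails for some $i$, the method cycles on a scalar equation $ay+\psi_i(y)=c$ with $a>0$.*

*Proof.* Choose $L>0$ larger than all slopes, and $w>0$ with $\langle A\rangle w>0$. Suppose that $(A+LI)u=Le$, and let $i$ maximize $|u_i|/w_i$. Then

$$
Lw_i\|e\|_w\ge L|e_i|\ge\big((\langle A\rangle w)_i+Lw_i\big)\|u\|_w .
$$

Hence $A+LI$ is invertible, and $T(x)=(A+LI)^{-1}(b+Lx)$ satisfies (H1).

Put $\varphi_i(s)=s-\psi_i(s)/L$. Its slopes lie in $[0,1]$, and (2.3) is exactly (4.4). Its tangents are $\ell(s)=s-\tau(s)/L$, where $\tau$ is a tangent of $\psi_i$ at the same point. Step (ii) of Algorithm Ne-1 therefore gives

$$
(Ay^k)_i+\tau_i^k(y_i^k)=b_i,\qquad i\in\mathbb I.
$$

So the $y^k$ are the Newton iterates for (4.3), and in the same way $y^*$ is its solution. Theorem 3.3 gives the first claim.

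If (4.4) fails, the corresponding tangents $\tau$ at $s$ and $\tau'$ at $t$ satisfy $\tau'(s)>\tau(t)$. Take $a=(\tau'(s)-\tau(t))/(t-s)$ and $c=at+\tau(t)=as+\tau'(s)$. Newton's method then maps $s$ to $t$ and $t$ to $s$. $\square$

The regularized method of Ito and Kunisch [12], in the form given in [4, section 5.4], is Newton's method for (4.3) with

$$
\psi_i(s)=\max\big(\min(0,\ \bar\lambda_i+\gamma(s-g_i)),\ \bar\lambda_i+\gamma(s-h_i)\big).
$$

The slopes are $\gamma,0,\gamma$. If $\mu$ or $\mu'$ equals $\gamma$, then (4.4) is clear. Otherwise both points lie in the middle piece, and both sides vanish. So for every $H_+$-matrix, every $\gamma>0$, and every shift $\bar\lambda$, this method solves the regularized equation after at most $2N+1$ linear systems.

## 5. Sharpness

### 5.1. The number of steps

**Proposition 5.1.** *For every $N\ge1$ and $\gamma>1$, there is a problem (1.1) whose matrix is a bidiagonal M-matrix with unit diagonal, and on which Algorithm Ne-2 needs exactly $2N+1$ linear systems from a suitable start.*

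The construction is given in Appendix A.

### 5.2. The parameter $\gamma$

For the usual finite-difference Laplacians, condition (4.1) gives the exact threshold.

**Proposition 5.2.** *Let $A=aI-B$, where $B\ge0$ is irreducible and $\rho(B)<a$. Assume that the graph of $B$ is bipartite, that is, $SBS=-B$ for a diagonal matrix $S$ with diagonal entries $\pm1$. Let $\Gamma=\gamma I$ and*

$$
\gamma_*=\tfrac12\big(a+\rho(B)\big).
$$

*If $\gamma>\gamma_*$, the conclusion of Theorem 4.1 holds. If $\gamma<\gamma_*$, Algorithm Ne-2 cycles for some $b$, $g$, $h$, and $x^0$.*

*Proof.* The diagonal of $B$ is zero, so

$$
\rho(|I-A/\gamma|)=|1-a/\gamma|+\rho(B)/\gamma.
$$

This is less than 1 exactly when $\gamma>\gamma_*$.

Now let $\gamma<\gamma_*$, and let $z>0$ be a Perron vector of $B$. Take $b=0$, $g=-z$, and $h=z$. Since $ASz=2\gamma_*Sz$, we have

$$
T(\pm Sz)=\mp(2\gamma_*/\gamma-1)\,Sz,\qquad 2\gamma_*/\gamma-1>1.
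$$

Starting from $Sz$, the iterates alternate between $-Sz$ and $Sz$. $\square$

For $A=\Delta s^{-2}\operatorname{tridiag}(-1,2,-1)$, the matrix tested in [4], we find

$$
\gamma_*=A_{ii}\cos^2\frac{\pi}{2(N+1)}.
$$

Thus the condition $\gamma\ge\max_iA_{ii}$ cannot be replaced by $\gamma\ge\theta\max_iA_{ii}$ for any fixed $\theta<1$.

### 5.3. The matrix

Take $N=3$ and $(Ax)_i=x_i+\alpha x_{i-1}$ with cyclic indices, $b=(1,1,1)^{\mathsf T}$, $g=0$, and $h=+\infty$. For $0\le\alpha<1$ this is an $H_+$-matrix. For every $\alpha>1$ and every $\gamma>0$, the free sets cycle through $\{1,3\}$, $\{2,3\}$, $\{1,2\}$. This example is due to Ben Gharbia and Gilbert [2].

Condition (4.1) is not claimed to be necessary for each individual matrix. It becomes necessary once delays are allowed. The following statement is an analogue of the theorem of Chazan and Miranker [7] on chaotic relaxation.

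**Theorem 5.3.** *Let $A$ be any real matrix and $\Gamma$ a diagonal matrix with positive diagonal. If (4.1) holds, every run of Algorithm Ne-2 with delay $d$ is exact after $2Nd+1$ steps. If (4.1) fails, there are $b$, $g<h$, and a nonconstant periodic run with delay $d\le2N$, for a suitable breaking of ties.*

*Proof.* The first claim is Proposition 3.5. For the second, write $T(x)=Wx+c$ with $W=I-\Gamma^{-1}A$ and $c=\Gamma^{-1}b$. By the Perron–Frobenius theorem, applied to an irreducible diagonal block of $|W|$, there are a nonempty set $E\subset\mathbb I$, numbers $z_l>0$ for $l\in E$, and $\rho\ge1$ such that

$$
\sum_{l\in E}|W_{il}|z_l=\rho z_i\qquad(i\in E).
$$

For $i\in E$, set $c_i=0$ and $h_i=-g_i=z_i$. For $j\notin E$, set $g_j=0$, $h_j=1$, and $c_j=-1-\sum_{l\in E}|W_{jl}|z_l$.

For $i\in E$, let $v^i$ vanish outside $E$ and have entries $v_l^i=\operatorname{sign}(W_{il})z_l$ on $E$, with $\operatorname{sign}0=1$. Then $T_i(\pm v^i)=\pm\rho z_i$, and $T_j(\pm v^i)<g_j$ for $j\notin E$.

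Let $d=2\operatorname{Card}E$. Let $(x^k)_{k\ge1-d}$ run periodically through the $d$ vectors $\pm v^i$, and put $y^k=T(x^k)$. Any $d$ consecutive terms include both $v^i$ and $-v^i$. At every step, each index $i\in E$ may therefore select either obstacle, and each $j\notin E$ selects $g_j=0$. So this sequence is a run with delay $d$. $\square$

### 5.4. Comparison with the nested algorithm

Algorithm Ho-3 of [4] has an outer loop, which fixes $\mathcal U$, and an inner loop, which solves the remaining single-obstacle problem by Howard's algorithm. Both loops use the tests of Algorithm Ne-2 with $\gamma=1$. We start the outer loop with all finite upper obstacles active. An inner loop is *cold started* if all finite lower obstacles are initially active. It is *warm started* if it begins with the final set $\mathcal L$ of the preceding inner loop.

**Proposition 5.4.** *For every $N=3m$ there is a double-obstacle problem with an M-matrix on which the nested algorithm solves more than $N^2/9$ linear systems, with either cold or warm starts.*

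The proof is in Appendix B. On the same problem, Newton's method with $\gamma=1$ needs at most $N+1$ linear systems, by Theorem 4.1.

## Appendix A. Proof of Proposition 5.1

Let $s_i=(-1)^{i-1}$, $a=3\gamma/(\gamma-1)$, $g_i=-1$, and $h_i=1$. Define $A$ and $b$ by $(Ax-b)_i=x_i-q_i(x)$, where

$$
q_1(x)=\gamma,\qquad q_i(x)=\gamma s_i+a(x_{i-1}-s_{i-1})\quad(i\ge2).
$$

The matrix $A$ is unit lower bidiagonal with subdiagonal $-a$, so it is an M-matrix. We have

$$
T_i(x)=(1-1/\gamma)x_i+q_i(x)/\gamma.
$$

Choose $x_1^0$ so negative that $T_1(x^0)<-1$. We prove by induction on $i$ that

$$
x_i^{2i-1}=-s_i,\qquad q_i(x^k)=\gamma s_i\quad\text{for all }k\ge2i-1. \tag{A.1}
$$

This holds for $i=1$. Assume it for some $i$.

First, $T_i(x^{2i-1})=s_i/\gamma\in(-1,1)$. So $i$ is free at step $2i$, and $x_i^{2i}=\gamma s_i$. Next, $T_i(x^{2i})=\gamma s_i$, so $x_i^{2i+1}=s_i$. From then on $T_i(x^k)=(2-1/\gamma)s_i$, and hence $x_i^k=s_i$ for all $k\ge2i+1$.

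If $i<N$, this gives $q_{i+1}(x^k)=\gamma s_{i+1}$ for $k\ge2i+1$, while

$$
q_{i+1}(x^{2i})=-\gamma s_i+a(\gamma-1)s_i=2\gamma s_i .
$$

The component $x_{i+1}^{2i}$ is $-1$, $1$, or $2\gamma s_i$. In each case $s_iT_{i+1}(x^{2i})\ge1+1/\gamma$. Therefore $x_{i+1}^{2i+1}=s_i=-s_{i+1}$, which proves (A.1) for $i+1$.

In particular, $x_N^{2N}=\gamma s_N$ violates an obstacle. So none of $x^1,\dots,x^{2N}$ is the solution, whereas $x^{2N+1}$ is, by Theorem 4.1. $\square$

## Appendix B. Proof of Proposition 5.4

The unknowns are $z_j$, $v_j$, $u_j$ for $1\le j\le m$, and the equations are

$$
z_j=\min(0,\ z_{j-1}+1),\qquad v_j=\max(-1,\ z_j),\qquad u_j=\max(\eta_j,\ u_{j-1}),
$$

where

$$
z_0=-4m,\qquad u_0=\frac1m\sum_{j=1}^m v_j,\qquad \eta_j=-2+\frac{j}{2m}.
$$

This is a problem (1.1) with residuals $z_j-z_{j-1}-1$, $v_j-z_j$, and $u_j-u_{j-1}$. Its matrix is unit lower triangular with nonpositive off-diagonal entries. Each unknown has exactly one finite obstacle.

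We claim that at outer step $k=0,\dots,m$, the unknowns $z_1,\dots,z_k$ are free, with $z_j=j-4m\le-3m$, and the other $z_j$ are held at $0$. This holds for $k=0$. If it holds for some $k<m$, then $z_1,\dots,z_k$ stay free. The residual at $z_{k+1}$ is $-z_k-1>0$, so $z_{k+1}$ is released. The residual at each later $z_j$ is $-1$, so these stay active. This proves the claim.

The solution of the $k$th inner problem has $v_j=-1$ active for $j\le k$, and $v_j=0$ free for $j>k$. All the $u_j$ are free, with value $-k/m>\eta_j$.

Fix $k\ge1$. We show that the $k$th inner loop passes through a policy in which all $u_j$ are active. With a cold start this is its first policy. With a warm start, $v_k$ and all $u_j$ are free in the first linear system. Its solution has $v_k=z_k\le-3m$ and $v_j\le0$ for all $j$. Hence $u_j=u_0\le-3<\eta_j$ for all $j$, and all $u_j$ are active in the second system.

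If $u_{j-1}$ and $u_j$ are both active, with $j\ge2$, the residual at $u_j$ is $\eta_j-\eta_{j-1}>0$, so $u_j$ stays active. The $u_j$ are thus released at most one per step, and all of them must be released. The $k$th inner loop therefore solves at least $m+1$ linear systems. Summing over $k=1,\dots,m$ gives at least $m(m+1)>N^2/9$. $\square$

## References

[1] K. Badger, J. Huang, and M. Petrik, *Convergence of fast policy iteration in Markov games and robust MDPs*, arXiv:2508.06661, 2025.

[2] I. Ben Gharbia and J. Ch. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program., 134 (2012), pp. 349–364.

[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[4] O. Bokanowski, S. Maroso, and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., 47 (2009), pp. 3001–3026.

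[5] L. Brugnano and V. Casulli, *Iterative solution of piecewise linear systems and applications to flows in porous media*, SIAM J. Sci. Comput., 31 (2009), pp. 1858–1873.

[6] R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch, 7 (1970), pp. 263–268.

[7] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[8] J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi, *Pivoting in linear complementarity: Two polynomial-time cases*, Discrete Comput. Geom., 42 (2009), pp. 187–205.

[9] A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel, *Solving piecewise linear systems in abs-normal form*, Linear Algebra Appl., 471 (2015), pp. 500–530.

[10] S. Hamadène and M. Jeanblanc, *On the starting and stopping problem: Application in reversible investments*, Math. Oper. Res., 32 (2007), pp. 182–192.

[11] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

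[12] K. Ito and K. Kunisch, *Semi-smooth Newton methods for variational inequalities of the first kind*, M2AN Math. Model. Numer. Anal., 37 (2003), pp. 41–62.

[13] K. Ito and K. Kunisch, *Convergence of the primal-dual active set strategy for diagonally dominant systems*, SIAM J. Control Optim., 46 (2007), pp. 14–34.

[14] W. Kahan, *No period two implies convergence, or why use tangents when secants will do?*, Memorandum UCB/ERL M79/61, University of California, Berkeley, 1979.

[15] T. Kärkkäinen, K. Kunisch, and P. Tarvainen, *Augmented Lagrangian active set methods for obstacle problems*, J. Optim. Theory Appl., 119 (2003), pp. 499–533.

[16] J.-S. Pang and R. Chandrasekaran, *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Math. Programming Stud., 25 (1985), pp. 13–27.

[17] J.-S. Pang and S. Han, *Some strongly polynomially solvable convex quadratic programs with bounded variables*, SIAM J. Optim., 33 (2023), pp. 899–920.

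[18] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[19] M. A. Pollatschek and B. Avi-Itzhak, *Algorithms for stochastic games with geometrical interpretation*, Management Sci., 15 (1969), pp. 399–415.

[20] M. Radons and S. M. Rump, *Convergence results for some piecewise linear solvers*, arXiv:2012.02520, 2020.

[21] L. Thorlund-Petersen, *Global convergence of Newton's method on an interval*, Math. Methods Oper. Res., 59 (2004), pp. 91–110.

[22] J. van der Wal, *Discounted Markov games: Generalized policy iteration method*, J. Optim. Theory Appl., 25 (1978), pp. 125–138.
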